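# Lipschitz estimates, memory and the complexity of the Shi–Guo conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient family of Shi and Guo joins the Polak–Ribière–Polyak and Liu–Storey methods. Its line search has a nonmonotone memory $m$ and uses one of three safeguarded secant estimates of the Lipschitz constant $L$ of the gradient. We ask whether these choices affect the worst-case number of iterations needed to reach $\|\nabla f\|\le\varepsilon$. The functions considered have a globally Lipschitz gradient and initial optimality gap at most $\Delta$. Let $B=L\Delta/\varepsilon^2$, let $L_0\le L$ and $M\ge L$ be the safeguards, and let $\varepsilon$ be small. For $m=0$, the three estimates have complexities of exact orders $B$, $(M/L)B$ and $(L/L_0)B$. Among the weighted geometric means of the two Barzilai–Borwein quotients, only the equally weighted one gives a bound independent of the safeguards. For this estimate, the order $B$ persists if and only if $m\le2$. For $m=3$, the value recommended by Shi and Guo, the exact order is $(L/L_0)^{1/9}B$.

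*MSC:* 90C30; 65K05; 90C60

*Keywords:* Unconstrained optimization; Conjugate gradient method; Nonmonotone line search; Worst-case complexity

## 1. Introduction

We study the problem
$$\min f(x),\qquad x\in R^n, \tag{1}$$
for a smooth and possibly nonconvex function $f$. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $\delta_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A conjugate gradient method for (1) generates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{2}$$
Shi and Guo [21] introduced the family
$$\beta_{k+1}=\frac{g_{k+1}^Ty_k}{D_k},\qquad D_k=(1-u)\|g_k\|^2-ug_k^Td_k,\qquad u\in[0,1]. \tag{3}$$
Its endpoints are the Polak–Ribière–Polyak (PRP) method [17,18] and the Liu–Storey method [13]. Their line search combines the maximum of $m+1$ recent function values [10] with a descent test on the next direction, as in Grippo and Lucidi [11]. The first trial step is computed from one of the quotients
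$$\frac{|\delta_k^Ty_k|}{\|\delta_k\|^2}\ \le\ \frac{\|y_k\|}{\|\delta_k\|}\ \le\ \frac{\|y_k\|^2}{|\delta_k^Ty_k|}. \tag{4}$$
From left to right, these define the methods called CG3, CG1 and CG2 in [21]. The outer quotients come from Barzilai and Borwein [1]. The middle one is their geometric mean, which has also been used in gradient methods [7,14].

Shi and Guo proved the same convergence theorems for all three methods. Their first set of experiments favored CG1. They suggested choosing the estimate in the interval spanned by (4), and they recommended $m=3$. This raises a question: *do the position of the estimate in that interval and the length of the memory change the complexity of the method?*

Existing theory does not separate these choices. Bounds of order $\varepsilon^{-2}$ are known for nonmonotone methods with gradient-related directions [5,9], and for conjugate gradient methods with restarts or safeguarded directions [6,12,16]. Worst-case rates for the unmodified PRP method with exact line search on strongly convex functions are given in [8]. For the present family, let $L_0$ and $M$ be the lower and upper safeguards on the estimate, and put
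$$K=\frac L{L_0},\qquad B=\frac{L\Delta}{\varepsilon^2}.$$
The bound $\|d_k\|=O(K\|g_k\|)$ of [21, Lemma 3.1], inserted in the usual argument, gives $O((m+1)K^2B)$ iterations for both CG1 and CG3. The factor $K$ matters because $L$ is unknown, and a small $L_0$ is what permits long steps.

In this paper we obtain the orders in Table 1. They hold for every $u\in[0,1]$, for functions with a globally Lipschitz gradient, when $L_0\le L\le M$ and $B/K^2$ is sufficiently large.

**Table 1.** Worst-case number of iterations, up to constant factors.

| Estimate | Memory | Iterations |
|---|---|---|
| CG3 | $m=0$ | $KB$ |
| CG2 | $m=0$ | $(M/L)B$ |
| CG1 | $m=0,1,2$ | $B$ |
| CG1 | $m=3$ | $K^{1/9}B$ |
| CG1 | $m\ge4$ | between $K^{1/9}B$ and $mK^{1/2}B$ |

The lower bounds for CG2 and CG3 hold for every $m$. We also show that every unequally weighted geometric mean of the outer quotients in (4) loses an unbounded factor. On convex functions with $m=0$, by contrast, the whole interval gives the rates of gradient descent.

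Section 2 states the algorithm and its basic properties. Sections 3 and 4 prove the upper bounds for the monotone and nonmonotone searches. Section 5 constructs the worst-case examples, and Section 6 concludes.

## 2. The line search and its Lipschitz estimates

We make two assumptions.

**(H1).** The function $f$ is continuously differentiable and $f_0-\inf f\le\Delta<\infty$.

**(H2).** $\|\nabla f(x)-\nabla f(z)\|\le L\|x-z\|$ for all $x,z\in R^n$.

Fix $0<L_0\le L\le M$ and $\nu\in[-1,1]$. Define
$$\ell_k=\frac{\|y_k\|}{\|\delta_k\|},\qquad \omega_k=\frac{|\delta_k^Ty_k|}{\|\delta_k\|\,\|y_k\|},\qquad L_{k+1}=\max\{L_0,\min\{M,\ell_k\omega_k^\nu\}\}. \tag{5}$$
If $y_k=0$, the product $\ell_k\omega_k^\nu$ is read as $0$. If $y_k\ne0$ and $\omega_k=0$, it is read as $0$, $\ell_k$ or $+\infty$ according as $\nu>0$, $\nu=0$ or $\nu<0$. The values $\nu=0,-1,1$ give CG1, CG2 and CG3. For $\nu\ge0$ the safeguard $M$ is inactive.

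**Line search** [21]. Let $\mu\in(0,\frac12)$, $\rho\in(0,1)$, $c\in(\frac12,1)$, and let $m\ge0$ be an integer. Put
$$\theta=1-c,\qquad p_k=-g_k^Td_k,\qquad F_k=\max_{0\le j\le\min(k,m)}f_{k-j},\qquad s_k=\frac{\theta D_k}{L_k\|d_k\|^2}.$$
The step $\alpha_k$ is the first $\alpha$ among $s_k,\rho s_k,\rho^2s_k,\dots$ for which
$$f(x_k+\alpha d_k)\le F_k-\mu\alpha\left(p_k-\tfrac12\alpha L_k\|d_k\|^2\right), \tag{6}$$
$$-g_+^Td_+\ge c\|g_+\|^2. \tag{7}$$
Here $g_+=\nabla f(x_k+\alpha d_k)$, and $d_+$ is the direction that (2) and (3) would produce at the trial point.

**Algorithm (A).**

*Step 0.* Take $x_0\in R^n$ and $u\in[0,1]$. Put $d_0=-g_0$ and $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise find $\alpha_k$ by the line search.

*Step 2.* Compute $x_{k+1}$, $d_{k+1}$ and $L_{k+1}$ from (2), (3) and (5). Increase $k$ by one and return to Step 1.

Let $N(\varepsilon)$ be the first index with $\|g_k\|\le\varepsilon$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $c,\mu,\rho,u,\nu$.

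The algorithm is scale invariant. For $a,b>0$, replace $f(x)$ by $af(bx)$ and $x_0$ by $x_0/b$, multiply $L,L_0,M$ by $ab^2$, multiply $\varepsilon$ by $ab$, and multiply $\Delta$ by $a$. Then $N(\varepsilon)$, $K$, $M/L$ and $B$ are unchanged. We may therefore normalize $L$ and $\varepsilon$ freely.

We use the quantities
$$G_k=\|g_k\|,\quad \zeta_k=\frac{D_k}{\|d_k\|},\quad \tau_k=\frac{\alpha_k\|d_k\|^2}{D_k},\quad A_k=\alpha_kp_k,\quad R_k=\frac{\|y_k\|}{\zeta_k},$$
with $R_{-1}=R_{-2}=0$. They satisfy
$$\|\delta_k\|=\tau_k\zeta_k,\qquad R_k=\tau_k\ell_k. \tag{8}$$
The next two lemmas follow the arguments of [21, Lemmas 2.2, 2.3 and 3.1]. We retain the local quantity $R_k$ where that paper uses a global bound.

**Lemma 2.1.** *Under (H1) and (H2), the line search terminates, $p_k\ge cG_k^2$, and*
$$\min\left\{\frac\theta{L_k},\frac{\rho\theta}L\right\}\le\tau_k\le\frac\theta{L_k},\qquad f_{k+1}\le F_k-\frac\mu2A_k. \tag{9}$$
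*In particular, $F_k$ is nonincreasing.*

**Proof.** The inequality $p_k\ge cG_k^2$ holds for $k=0$ and is maintained by (7). It implies
$$cG_k^2\le D_k\le p_k/c. \tag{10}$$
Consider a trial step with $\tau=\alpha\|d_k\|^2/D_k\le\theta/L$. Since $\theta<c$, (H2) and (10) give
$$f(x_k+\alpha d_k)\le f_k-\alpha p_k+\tfrac12\alpha L\tau D_k\le f_k-\tfrac12\alpha p_k,$$
so (6) holds. Also,
$$-g_+^Td_+\ge\|g_+\|^2\left(1-\frac{\|g_+-g_k\|\,\|d_k\|}{D_k}\right)\ge(1-L\tau)\|g_+\|^2,$$
so (7) holds. This proves termination and the bounds on $\tau_k$. Finally, $\alpha_kL_k\|d_k\|^2\le\theta D_k\le p_k$, and (6) gives the last inequality in (9). $\square$

Thus an iteration uses at most $2+\log_{1/\rho}K$ trial points.

**Lemma 2.2.** *Under (H1) and (H2), if $G_k>0$ then*
$$A_k\ge c\tau_k\zeta_k^2,\qquad \zeta_k\ge\frac{cG_k}{1+R_{k-1}}. \tag{11}$$

**Proof.** We have $A_k=\tau_kD_kp_k/\|d_k\|^2$. By (2) and (3), $\|d_k\|\le(1+R_{k-1})G_k$. Both claims now follow from (10). $\square$

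## 3. Complexity of the monotone search

A single iteration may make very little progress. The next theorem shows that such iterations are compensated by others. The use of a telescoping logarithm is similar in spirit to the analysis of quasi-Newton methods in [2].

**Theorem 3.1.** *Assume (H1) and (H2), and let $\Lambda\ge L$. Run Algorithm (A) with any positive estimates such that $L_0\le\Lambda$ and*
$$\ell_{k-1}^2/\Lambda\le L_k\le\Lambda,\qquad k\ge1. \tag{12}$$
*If $G_0,\dots,G_{N-1}$ are positive, then*
$$\sum_{k=0}^{N-1}\frac{A_k}{G_k^2}\ge\frac{c^3\theta\rho}{8\Lambda}\,N. \tag{13}$$

**Proof.** Put $t_k=\Lambda\tau_k/\theta$, $t_{-1}=\rho$ and $q_k=t_k/t_{k-1}$. By (9), $\rho\le t_k\le\Lambda/L_k$. For $k\ge1$, (12) gives $\ell_{k-1}^2\le\Lambda L_k\le\Lambda^2/t_k$. Hence, by (8),
$$R_{k-1}\le\theta t_{k-1}/\sqrt{t_k}.$$
This also holds for $k=0$. Since $t_k\ge\rho\max\{1,q_k\}$,
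$$\frac{1+R_{k-1}}{\sqrt{t_k}}\le\frac1{\sqrt{t_k}}+\frac\theta{q_k}\le\frac2{\sqrt\rho}\max\{q_k^{-1/2},q_k^{-1}\}.$$
For every $q>0$, both $q$ and $q^2$ are at least $\frac12+\ln q$. Therefore (11) yields
$$\frac{A_k}{G_k^2}\ge\frac{c^3\theta}\Lambda\,\frac{t_k}{(1+R_{k-1})^2}\ge\frac{c^3\theta\rho}{4\Lambda}\left(\frac12+\ln q_k\right).$$
Sum over $k$ and use $\sum_{k<N}\ln q_k=\ln(t_{N-1}/\rho)\ge0$. $\square$

In the following corollaries, $\eta=\mu c^3\theta\rho/16$.

**Corollary 3.1.** *Assume (H1) and (H2), let $m=0$, and use (5). Then*
$$N(\varepsilon)\le\frac1\eta\cdot\begin{cases}B,&\nu=0,\\ KB,&\nu>0,\\ (M/L)B,&\nu<0.\end{cases}$$

**Proof.** For $\nu=0$ we have $\ell_{k-1}\le L_k\le L$, so (12) holds with $\Lambda=L$. For $\nu<0$ we have $\ell_{k-1}\le L_k\le M$, so it holds with $\Lambda=M$. For $\nu>0$ we have $\ell_{k-1}\le L$ and $L_0\le L_k\le L$, so it holds with $\Lambda=L^2/L_0$. In each case, (9) and (13) give
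$$\sum_{k=0}^{N-1}\frac{f_k-f_{k+1}}{G_k^2}\ge\frac{\eta N}\Lambda. \tag{14}$$
If $G_k>\varepsilon$ for all $k<N$, the left side is at most $\Delta/\varepsilon^2$. $\square$

**Corollary 3.2.** *Let $f$ be convex, satisfy (H2), and have a minimizer $x^*$ with value $f^*$. Let $m=0$. Let $L_{k+1}$ be the maximum of $L_0\le L$ and any number in the interval spanned by (4), with $L_{k+1}=L_0$ if $y_k=0$. If $\|x_k-x^*\|\le r$ for $k<N$, then*
$$f_N-f^*\le\frac{Lr^2}{\eta N}.$$
*If $f$ is $\lambda$-strongly convex, then $f_N-f^*\le e^{-2\eta\lambda N/L}(f_0-f^*)$.*

**Proof.** Convexity and (H2) imply $\delta_k^Ty_k\ge\|y_k\|^2/L$ [15, Theorem 2.1.5]. All the quotients in (4) therefore lie in $[\ell_k^2/L,L]$, and (14) holds with $\Lambda=L$.

Let $v_k$ be the $k$th summand of (14) and let $E_k=f_k-f^*$, so that $E_{k+1}=E_k-v_kG_k^2$. We may assume $E_N>0$. From $G_k\ge E_k/r$ we obtain $1/E_{k+1}-1/E_k\ge v_k/r^2$, and summation gives the first bound. Under strong convexity, $G_k^2\ge2\lambda E_k$, so $E_{k+1}\le e^{-2\lambda v_k}E_k$. This gives the second bound. $\square$

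**Remark 3.1.** The proofs of (9) and (13) use only that the reference value in (6) is at least $f_k$. They therefore cover averaged reference values of Zhang–Hager type [22]:
$$C_0=f_0,\qquad C_{k+1}=(1-w_k)C_k+w_kf_{k+1},\qquad 0<w\le w_k\le1.$$
Here $C_k-C_{k+1}\ge w\mu A_k/2$, so Corollary 3.1 holds with $\eta$ replaced by $w\eta$.

## 4. Complexity of the nonmonotone search

With the maximum $F_k$ as reference value, the gain from a good iteration can be lost in later iterations. We now bound how quickly this can happen.

Throughout this section, (H1) and (H2) hold, $\nu=0$, and we normalize $L=\varepsilon=1$. Let $N\ge1$ be any integer such that $G_k>1$ for all $k<N$. Since $\ell_k\le L_{k+1}\le1$, (8) and (9) give
$$1\lesssim\tau_k\lesssim K\quad(k<N),\qquad R_k\tau_{k+1}\le\tau_k\quad(k+1<N). \tag{15}$$
Define
$$Y_k=\max\{1,\min\{R_{k-1},R_{k-2}\}\}.$$
The first lemma says that $\zeta_k$ can be small only after two consecutive large values of $R$. It is a quantitative version of the self-restarting behavior of PRP observed by Powell [19].

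**Lemma 4.1.** *For $k<N$ we have $\zeta_k\gtrsim1/Y_k$. If $k+1<N$ and $R_k\ge2(1+R_{k-1})/c$, then $\zeta_{k+1}\ge c\zeta_k/4$.*

**Proof.** By (11), $\zeta_k\ge c/(1+R_{k-1})$, which settles $k=0$. For $k\ge1$, use $\|y_{k-1}\|\le G_k+G_{k-1}$ and apply (11) twice:
$$\frac c{\zeta_k}\le\frac1{G_k}+\frac{G_k+G_{k-1}}{G_k\zeta_{k-1}}\le1+\frac{2G_{k-1}}{\zeta_{k-1}}\le1+\frac2c(1+R_{k-2}).$$
The two bounds together prove the first claim.

Under the hypothesis of the second claim, (11) gives $\|y_k\|=R_k\zeta_k\ge2G_k$. Hence $G_{k+1}\ge R_k\zeta_k/2$. Since $R_k\ge1$,
$$\zeta_{k+1}\ge\frac{cR_k\zeta_k}{2(1+R_k)}\ge\frac c4\zeta_k.\qquad\square$$

**Lemma 4.2.** *Fix $j$ and put $e_k=F_j-f_k$ for $k\ge j$. For $j\le k<N$ we have $e_k\ge0$ and*
$$e_{k+1}\gtrsim\tau_k\zeta_k^2,\qquad e_{k+1}\gtrsim e_k/\tau_k,\qquad e_{k+1}\gtrsim\zeta_k\sqrt{e_k}. \tag{16}$$

**Proof.** Nonnegativity follows from $f_k\le F_k\le F_j$. The first inequality follows from (9) and (11). Since $g_k^T\delta_k<0$, (H2) and (8) give $f_{k+1}\le f_k+\tau_k^2\zeta_k^2/2$. Thus
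$$e_k\le e_{k+1}+\tfrac12\tau_k(\tau_k\zeta_k^2)\lesssim\tau_ke_{k+1}.$$
The third inequality is the geometric mean of the first two. $\square$

Call an index $j$ *fresh* if $R_{j-1}\le1$. In particular, $0$ is fresh.

**Lemma 4.3.** *Let $j$ be fresh, and let $e_k=F_j-f_k$. If $j+2<N$, then*
$$e_{j+1}\gtrsim\tau_j,\qquad e_{j+2}\gtrsim\tau_{j+1},\qquad e_{j+3}\gtrsim\tau_{j+2}^{1/3}. \tag{17}$$
*If $j+3<N$, then also*
$$e_{j+4}\gtrsim K^{-1/9}. \tag{18}$$

**Proof.** In this proof we write the subscript $j+i$ as $i$. Freshness gives $Y_0=Y_1=1$, so $\zeta_0,\zeta_1\gtrsim1$. By (16), $e_1\gtrsim\tau_0$ and $e_2\gtrsim\tau_1$. By (15), (16) and Lemma 4.1,
$$e_3\gtrsim\tau_1/\tau_2\ge R_1,\qquad e_3\gtrsim\tau_2/Y_2^2. \tag{19}$$
If $Y_2=1$, then $e_3\gtrsim\tau_2\gtrsim\tau_2^{1/3}$. Otherwise $R_1\ge Y_2$, and $e_3^3\gtrsim R_1^2\tau_2/Y_2^2\ge\tau_2$. This proves (17).

Next, (16), (19) and Lemma 4.1 give
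$$e_4\gtrsim R_1/\tau_3,\qquad e_4\gtrsim\tau_3/Y_3^2. \tag{20}$$
If $Y_3\le4/c$, the second bound gives $e_4\gtrsim1$. We may thus assume $R_1,R_2\ge Y_3>4/c$.

Suppose first that $R_1\ge2(1+R_0)/c$. Lemma 4.1 gives $\zeta_2\gtrsim\zeta_1\gtrsim1$. Hence $e_3\gtrsim\tau_2$, and $e_4\gtrsim\tau_2/\tau_3\ge R_2\ge1$.

In the remaining case, $R_0>cR_1/2-1\ge cR_1/4$. By (15),
$$K\gtrsim\tau_0\ge R_0R_1R_2\tau_3\gtrsim Y_3^3\tau_3.$$
Combining the two bounds in (20) with weights $5/9$ and $4/9$, we obtain
$$e_4\gtrsim\left(\frac{Y_3}{\tau_3}\right)^{5/9}\left(\frac{\tau_3}{Y_3^2}\right)^{4/9}=(Y_3^3\tau_3)^{-1/9}\gtrsim K^{-1/9}.\qquad\square$$

**Theorem 4.1.** *Assume (H1) and (H2), and let $\nu=0$. Algorithm (A) satisfies*

(i) $N(\varepsilon)\lesssim B$ *if $m\le2$;*

(ii) $N(\varepsilon)\lesssim K^{1/9}B$ *if $m=3$;*

(iii) $N(\varepsilon)\lesssim(m+1)K^{1/2}B$ *for every $m$.*

**Proof.** It suffices to bound the integer $N$ fixed above. In our normalization, $B=\Delta\ge G_0^2/2>1/2$, so additive constants can be absorbed.

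(i) Divide $\{0,\dots,N-1\}$ into consecutive blocks, each beginning at a fresh index and containing no other fresh index. Let $n_j$ be the length of the block beginning at $j$. If $k$ is not fresh, then
$$\tau_k\le\theta/\ell_{k-1}=\theta\tau_{k-1}/R_{k-1}<\tau_{k-1}/2.$$
Let $j\le N-3$ be fresh. Since every $\tau_k\gtrsim1$, each of $\tau_j,\tau_{j+1},\tau_{j+2}$ is $\gtrsim2^{n_j}$. This is immediate when $n_j\le2$, and follows from the halving when $n_j\ge3$.

As $m\le2$, we have $F_{j+3}\le\max\{f_{j+1},f_{j+2},f_{j+3}\}$. So (17) gives
$$F_j-F_{j+3}\gtrsim2^{n_j/3}\gtrsim n_j.$$
Sum over the fresh indices $j\le N-3$. The left sides total at most $3\Delta$, and the block lengths total at least $N-2$.

(ii) We claim that $F_k-F_{k+76}\gtrsim K^{-1/9}$ whenever $k+76\le N$. If some $j\in\{k+1,\dots,k+72\}$ is fresh, Lemma 4.3 gives $F_j-F_{j+4}\gtrsim K^{-1/9}$, as required.

Otherwise $R_k,\dots,R_{k+71}$ all exceed $1$, and by (15) their product is at most $\tau_k/\tau_{k+72}\lesssim K$. Split them into 18 consecutive groups of four. In one group, every member is $\lesssim K^{1/18}$. By Lemma 4.1, four consecutive indices $i\in\{k+1,\dots,k+72\}$ then satisfy $\tau_i\zeta_i^2\gtrsim K^{-1/9}$. For these indices, (16) gives $F_k-f_{i+1}\gtrsim K^{-1/9}$. Since $m=3$, the claim follows. Summing it over $k=0,76,152,\dots$ proves (ii).

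(iii) Let $1\le k<N$. Then
$$\tau_{k-1}\gtrsim Y_k,\qquad K\gtrsim Y_{k-1}^2\tau_{k-1}.$$
Each bound is part of (15) when the corresponding $Y$ equals $1$. Otherwise they follow from $\tau_{k-1}\ge R_{k-1}\tau_k$ and $\tau_{k-3}\ge R_{k-3}R_{k-2}\tau_{k-1}$, respectively. Lemma 4.2 with $j=k-1$ now gives
$$F_{k-1}-f_{k+1}\gtrsim\zeta_k\zeta_{k-1}\sqrt{\tau_{k-1}}\gtrsim\frac{\sqrt{\tau_{k-1}}}{Y_kY_{k-1}}\gtrsim\frac1{Y_{k-1}\sqrt{\tau_{k-1}}}\gtrsim K^{-1/2}.$$
Hence $F_k-F_{k+m+2}\gtrsim K^{-1/2}$ whenever $k+m+2\le N$, and (iii) follows by summation. $\square$

## 5. Worst-case examples

Our examples lie in $R^2$. As in [4], we prescribe a trajectory and then interpolate it. The use of a symmetry to repeat a pattern of conjugate gradient steps goes back to Powell [20].

A list of vectors $g_0,\dots,g_N$ determines the directions through (2) and (3). Taking $x_0=0$ and $\alpha_k=s_k$, with the estimates (5), then determines the points. Suppose that values $f_k$ are assigned so that
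$$p_k\ge cG_k^2\quad(k\le N),\qquad f_{k+1}\le F_k-\tfrac12A_k\quad(k<N). \tag{21}$$
On any function with these values and gradients, Algorithm (A) accepts every first trial and follows the prescribed trajectory. For $\nu\ge0$ we may omit $M$ when computing the trajectory, since the resulting function will satisfy $\ell_k\le L\le M$.

Fix a smooth function $\chi:R^2\to[0,1]$ that equals $1$ near $0$ and has support in the open unit disc. The function
$$\Psi_{z,r,v}(x)=\chi((x-z)/r)\,v^T(x-z)$$
has value $0$ and gradient $v$ at $z$. It satisfies $|\Psi_{z,r,v}|\le r\|v\|$ and $\|\nabla^2\Psi_{z,r,v}\|=O(\|v\|/r)$. Write $h_k=\|\delta_k\|$.

**Lemma 5.1.** *Let $e$ be a unit vector and let $H>0$. Suppose that $G_0,\dots,G_N>0$ and that, for $k<N$,*
$$e^T\delta_k\ge h_k/2,\qquad |f_{k+1}-f_k|\le Hh_k^2,\qquad \max\{G_k,G_{k+1}\}\le Hh_k. \tag{22}$$
*Then some smooth $f$ interpolates these values and gradients, satisfies (H2) with $L=C_0H$ for an absolute constant $C_0$, and has*
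$$\inf f\ge\min_kf_k-\max_kG_k^2/(4H).$$

**Proof.** Put $\xi_k=e^Tx_k$. Fix a smooth increasing map of $[0,1]$ onto itself whose derivatives all vanish at the endpoints. Use rescaled copies of it to define $\varphi$ on each $[\xi_k,\xi_{k+1}]$, with $\varphi(\xi_k)=f_k$. Extend $\varphi$ by constants. Then $\varphi'(\xi_k)=0$, $\varphi\ge\min_kf_k$, and $|\varphi''|=O(H)$.

Put $r_k=G_k/(4H)$. Since $r_k+r_{k+1}\le h_k/2\le\xi_{k+1}-\xi_k$, the open discs with centers $x_k$ and radii $r_k$ are disjoint. The function
$$f(x)=\varphi(e^Tx)+\sum_{k=0}^N\Psi_{x_k,r_k,g_k}(x)$$
has the stated properties. $\square$

We use two ways of choosing the next gradient. At a given iterate, write
$$a=d/\|d\|,\qquad g=-\sigma a+\gamma n,\qquad\sigma=p/\|d\|,$$
where $n$ is a unit normal to $a$ and $\gamma\ge0$. Note that $A_k=\sigma_kh_k$.

*Orthogonal step.* Choose $G_+>0$ and put $g_+=-G_+n$. With $Q=(G_++\gamma)/\zeta$, substitution in (2) and (3) gives
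$$d_+=G_+(Qa+n),\qquad p_+=D_+=G_+^2,\qquad\sigma_+=\zeta_+=\frac{G_+}{\sqrt{1+Q^2}}, \tag{23}$$
$$\|y\|^2=\sigma^2+(G_++\gamma)^2,\qquad\delta^Ty=\sigma h. \tag{24}$$
The direction turns through the angle $\arctan(1/Q)$. If $\gamma>0$, the pairs $(d,g)$ and $(d_+,g_+)$ have opposite orientations.

*Lateral step.* Suppose that $G=p=1$, so that $D=1$, $\sigma=\zeta=1/\|d\|$ and $\gamma=\sqrt{1-\sigma^2}$. Choose $\Gamma>1$, and put $g'=-\sigma a+\Gamma n$ and $b=\Gamma(\Gamma-\gamma)>0$. Then $\delta^Ty=0$, and
$$d'=\left(\sigma+\frac b\sigma\right)a-\Gamma n,\quad p'=G'^2+b,\quad D'=G'^2+ub,\quad\gamma'=\frac{\Gamma b}{\sigma\|d'\|}, \tag{25}$$
where $G'^2=\sigma^2+\Gamma^2$. The pairs $(d,g)$ and $(d',g')$ have the same orientation.

Both steps preserve the first condition in (21). In the statements below, $C_*$ is a sufficiently large constant depending only on $c,\mu,\rho,u,\nu$.

**Theorem 5.1.** *Let $\nu=0$, $m\ge3$, $K\ge C_*$ and $B\ge C_*K^2$. There is a function on $R^2$ satisfying (H1) and (H2) for which $N(\varepsilon)\gtrsim K^{1/9}B$.*

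**Proof.** Let $X$ be large, and put $T=X^{9/2}$ and $L_0=\theta/T$. Start with $G_0=1$, so that $\zeta_0=1$, $\gamma_0=0$ and $\tau_0=T$. Take three orthogonal steps with
$$G_1=X,\qquad G_2=X^{1/4},\qquad G_3=1,$$
and then put $g_4=g_3$. As $X\to\infty$, (23) gives successively
$$Q_0=X,\quad\zeta_1\sim1,\quad\gamma_1\sim X,\quad Q_1\sim X,$$
$$\zeta_2\sim X^{-3/4},\quad\gamma_2\sim X^{1/4},\quad Q_2\sim X,\quad\zeta_3\sim X^{-1}.$$
For $k=0,1,2$, (24) gives $R_k=\sqrt{1+Q_k^2}\sim X$. Hence $\tau_{k+1}=\min\{T,\theta\tau_k/R_k\}\asymp\tau_k/X$. The resulting orders are listed in Table 2.

**Table 2.** Orders of magnitude in the four-step cycle.

| $k$ | $G_k$ | $\zeta_k=\sigma_k$ | $\tau_k$ | $h_k$ | $A_k$ |
|---|---|---|---|---|---|
| 0 | $1$ | $1$ | $X^{9/2}$ | $X^{9/2}$ | $X^{9/2}$ |
| 1 | $X$ | $1$ | $X^{7/2}$ | $X^{7/2}$ | $X^{7/2}$ |
| 2 | $X^{1/4}$ | $X^{-3/4}$ | $X^{5/2}$ | $X^{7/4}$ | $X$ |
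| 3 | $1$ | $X^{-1}$ | $X^{3/2}$ | $X^{1/2}$ | $X^{-1/2}$ |

Since $y_3=0$, we have $d_4=-g_4$ and $L_4=L_0$. Let $S$ be the reflection that exchanges the unit vectors $d_0$ and $d_4$, and continue with $g_{k+4}=Sg_k$. The recurrences commute with orthogonal maps, so $d_{k+4}=Sd_k$ and $\delta_{k+4}=S\delta_k$. The quantities in Table 2 therefore have period four.

The directions $d_0,\dots,d_3$ differ by angles $O(1/X)$, and $d_4\perp d_2$. Let $e$ be the unit vector along $d_0+d_4$. Since $Se=e$, every $\delta_k$ makes the angle $\pi/4+O(1/X)$ with $e$. This gives the first condition in (22).

Assign the values
$$f_0=0,\qquad f_{4i+j+1}=f_{4i}-A_j,\qquad i\ge0,\quad j=0,1,2,3.$$
Because $m\ge3$, we have $F_{4i+j}\ge f_{4i}$, so (21) holds. Table 2 shows that $A_j\lesssim h_j^2$ for every $j$, and that $A_{j-1}\lesssim h_j^2$ for $j=1,2,3$. It also shows that $G_j,G_{j+1}\lesssim h_j$. Thus (22) holds with a constant $H$ independent of $X$ and $N$.

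For every $N$, Lemma 5.1 now gives a function with $L=C_0H$ such that
$$G_0,\dots,G_N\ge1,\qquad f_0-\inf f\lesssim T+NX^{-1/2}.$$
Here $K=C_0HT/\theta$, which takes every sufficiently large value as $X$ varies. Take $\varepsilon=1/2$, so that $B\asymp\Delta$. Since $B\ge C_*K^2$, we can choose $N\asymp X^{1/2}\Delta\asymp K^{1/9}B$ with $f_0-\inf f\le\Delta$. Rescaling completes the proof. $\square$

In this example, the first step of each cycle lowers $f$ by $X^{9/2}$. The next three steps give back all but $O(X^{-1/2})$ of that decrease.

**Theorem 5.2.** *Let $0<\nu\le1$, $m\ge0$, $K\ge C_*$ and $B\ge C_*K^2$. There is a function on $R^2$ satisfying (H1) and (H2) for which $N(\varepsilon)\gtrsim K^{\nu/(2-\nu)}B$.*

**Proof.** A *double step* is a lateral step followed by an orthogonal step with $G_+=1$. It maps a state with $G=p=1$ to another such state. By (23) and (25), it replaces $\sigma$ by $(1+Q^2)^{-1/2}$, where
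$$Q=\frac{\|d'\|+\Gamma b/\sigma}{D'}. \tag{26}$$
Start with $G_0=1$, so that $\sigma_0=1$, and take a double step with $\Gamma=X$ large. Then $b=X^2$, and
$$G_1\sim\gamma_1\sim X,\qquad\sigma_1\asymp\zeta_1\asymp1,\qquad Q\sim\frac X{1+u},\qquad\sigma_2\asymp\frac1X.$$

We next choose a double step that leaves $\sigma=\sigma_2$ unchanged. This requires $\sigma Q=\gamma$. By (26), the condition is $\Phi(\sigma,\Gamma)=0$, where
$$\Phi(\sigma,\Gamma)=\sqrt{(\sigma^2+b)^2+\sigma^2\Gamma^2}+\Gamma b-\gamma(\sigma^2+\Gamma^2+ub).$$
This function is continuous up to $\sigma=0$, and
$$\Phi(0,\Gamma)=(1+\Gamma-u)\Gamma(\Gamma-1)-\Gamma^2.$$
For every $u\in[0,1]$, the last expression is negative at $\Gamma=5/4$ and positive at $\Gamma=3$. So for large $X$ there is a root $\Gamma\in(5/4,3)$. Use it to define $g_3$ and $g_4$.

The pairs $(d_2,g_2)$ and $(d_4,g_4)$ have the same Gram matrix and opposite orientations. A reflection $S$ therefore maps the first to the second. Continue with $g_{k+2}=Sg_k$ for $k\ge2$, so that $d_{k+2}=Sd_k$. By (23) and (25), the directions $d_0,\dots,d_4$ differ by angles $O(1/X)$. Hence every $d_k$ makes an angle $O(1/X)$ with the unit vector $e$ along $d_2+d_4$, which is fixed by $S$. Since $5/4<\Gamma<3$, the same formulas give
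$$1\le G_k\lesssim1,\qquad\sigma_k\asymp\zeta_k\asymp1/X,\qquad k\ge2.$$

Now put $T=X^{2-\nu}$ and $L_0=\theta/T$. Each even step is lateral and has $\omega_k=0$. Thus $\tau_k=T$ for $k=0$ and for every odd $k$. For odd $k$, (24) gives
$$\ell_k\omega_k^\nu=\frac{\|y_k\|^{1-\nu}\sigma_k^\nu}{T\zeta_k}\asymp\frac{X^{1-\nu}}T=\frac1X.$$
Here we used $\|y_1\|\asymp X$, and $\|y_k\|\asymp1$ for odd $k\ge3$. Since $L_0\le1/X$, it follows that $\tau_k\asymp X$ for even $k\ge2$. We obtain
$$\begin{aligned}
h_k&\asymp T,& A_k&\asymp T,&&k=0,1,\\
h_k&\asymp1,& A_k&\asymp X^{-1},&&k\ge2\text{ even},\\
h_k&\asymp X^{1-\nu},& A_k&\asymp X^{-\nu},&&k\ge3\text{ odd}.
\end{aligned}$$

Set $f_0=0$ and $f_{k+1}=f_k-A_k$. Then (21) holds for every $m$. Since $T\ge X$, we have $G_k,G_{k+1}\lesssim h_k$, and hence $A_k\le G_kh_k\lesssim h_k^2$. So Lemma 5.1 applies with $H$ independent of $X$ and $N$. It gives a function with $L=C_0H$ and
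$$f_0-\inf f\lesssim X^2+NX^{-\nu}.$$
Here $K=C_0HT/\theta$ takes every sufficiently large value, and $X^2\lesssim K^2$. With $\varepsilon=1/2$ and $B\ge C_*K^2$, we can take $N\asymp X^\nu\Delta\asymp K^{\nu/(2-\nu)}B$ while keeping $f_0-\inf f\le\Delta$. Rescaling completes the proof. $\square$

**Theorem 5.3.** *Let $-1\le\nu<0$, $m\ge0$ and $B\ge C_*K^2$. There is a function on $R^2$ satisfying (H1) and (H2) for which $N(\varepsilon)\gtrsim(M/L)B$.*

**Proof.** Normalize $L=2$ and $\varepsilon=1/2$. Put
$$N=\lfloor M\Delta/(2\theta)\rfloor,\qquad W=\theta/L_0+N\theta/M,\qquad r=\theta/(3M).$$
The assumption on $B$ ensures that $W+1\le\Delta$ and $N\asymp(M/L)B$.

Fix a unit vector $e$. Put $g_0=-e$ and $g_{k+1}=g_k+tn_k$, where $t>0$ and $n_k$ is a unit normal to $d_k$. Then $y_k\ne0$ and $\omega_k=0$, so $L_k=M$ for $k\ge1$. As $t\to0$,
$$g_k\to-e,\qquad d_k\to e,\qquad\delta_k\to(\theta/L_k)e.$$
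For small $t$, the discs of radius $r$ about $x_0,\dots,x_N$ are therefore disjoint. Moreover, $G_k>1/2$ and $e^Tx_k<W$ for $k\le N$, and (21) holds with $f_k=-e^Tx_k$.

These data are interpolated by
$$f(x)=-e^Tx+\tfrac12\max\{0,e^Tx-W\}^2+\sum_{k=0}^N\Psi_{x_k,r,g_k+e}(x).$$
The last sum and its Hessian tend uniformly to zero with $t$. For small $t$, the gradient of $f$ is thus $2$-Lipschitz and $f_0-\inf f\le W+1\le\Delta$. $\square$

**Corollary 5.1.** *Let $L_0\le L\le M$ and $B\ge C_*K^2$. The supremum of $N(\varepsilon)$ over all dimensions, functions and starting points satisfying (H1) and (H2) has the orders given in Table 1.*

**Proof.** The upper bounds are Corollary 3.1 and Theorem 4.1. Carmon, Duchi, Hinder and Sidford [3, Theorem 1] construct, for $B$ larger than an absolute constant, a function satisfying (H1) and (H2) with $x_0=0$ and the following property. Every sequence with $x_k\in\operatorname{span}\{g_0,\dots,g_{k-1}\}$ needs $\Omega(B)$ iterations to reach $\|g_k\|\le\varepsilon$. The iterates of Algorithm (A) form such a sequence.

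This gives the lower bound for CG1 with $m\le2$, and the lower bounds for CG1 and CG3 when $K<C_*$. Theorems 5.1–5.3 give the others. $\square$

## 6. Conclusion

Both the Lipschitz estimate and the memory change the worst-case order of the Shi–Guo methods. For convex functions and a monotone search, every estimate in the interval (4) gives the rates of gradient descent, independently of the safeguards. For nonconvex functions, $\nu=0$ is the only exponent in (5) with a bound independent of the safeguards. The maximum rule preserves that bound exactly when $m\le2$, and $m=3$ costs the factor $(L/L_0)^{1/9}$. An averaged reference value avoids this loss.

These are worst-case results, and they do not predict performance on a particular test set. We have not determined the exact power of $L/L_0$ for $m\ge4$ or for $0<\nu<1$, nor the exact orders of CG2 and CG3 for $m\ge1$.
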